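\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem*{corollary}{Corollary}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bo}{\mathbf{0}}
\newcommand{\cB}{\mathcal{B}}
\begin{document}

\begin{center}
{\Large\bf Expanding ``Dirac'' Kernels using Few Terms\\ (via Generalized Rademacher-Walsh Functions)}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\noindent{\bf Abstract}\\
A probability distribution on the binary space $\{0,1\}^L$ is often estimated by expansion in Rademacher-Walsh functions. Mussa and Afzal showed that the kernel of this estimate, a sum of $2^L$ terms, is the Dirac kernel. When the signs $\pm1$ are replaced by $m$-th roots of unity, the same kernel has shorter exact expansions. Ghasemi and Kopparty showed that the shortest length grows like $\rho_m^L$ with $m/(m-1)\le\rho_m\le m^{1/(m-1)}$, and asked where the truth lies.

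We construct expansions with $\rho_m\le16^{1/(m-1)}$. Hence $\ln\rho_m=\Theta(1/m)$, which closes a gap of order $\ln m$ in the exponent. We also show that $\rho_m<m^{1/(m-1)}$ for every $m\ge3$, and we determine the logarithm of the shortest length, for all $m$ and $L$, up to a factor $O(\log^*m)$.

When each coordinate has its own order $m_l$, we prove that $2^L$ terms are necessary if and only if no two orders have a common divisor greater than $2$. This contains the conjecture of Ghasemi and Kopparty for distinct primes.

\section{Introduction}

Suppose that a distribution on $\cB=\{0,1\}^L$ is to be estimated, with no parametric assumption, from a sample $\bx_1,\dots,\bx_N$. Expanding it in the Rademacher-Walsh functions $\prod_{l\in I}(2x_l-1)$ and replacing the coefficients by sample means gives
\[
\hat p(\bx)=\frac1N\sum_{j=1}^N K(\bx_j,\bx),\qquad
K(\by,\bx)=\frac1{2^L}\sum_{I\subseteq[L]}\ \prod_{l\in I}(2y_l-1)(2x_l-1),
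\]
where $[L]=\{1,\dots,L\}$. The theorem of Mussa and Afzal \cite{MA} states that $K$ is the Dirac kernel: it is $1$ when $\bx=\by$ and $0$ otherwise.

Write $\oplus$ for coordinatewise addition modulo $2$, and put $\varphi_\bz(\bx)=\prod_l z_l^{x_l}$. Since $(2y_l-1)(2x_l-1)=(-1)^{x_l\oplus y_l}$, their theorem is the case $S=\{\pm1\}^L$, $c_\bz=2^{-L}$ of the identity
\begin{equation}\label{eq:exp}
\sum_{\bz\in S}c_\bz\,\varphi_\bz(\bx\oplus\by)=
\begin{cases}1&\bx=\by\\ 0&\bx\ne\by\end{cases}
\qquad(\bx,\by\in\cB).
\end{equation}
Let $\mu_m$ be the set of complex $m$-th roots of unity. For integers $m_1,\dots,m_L\ge2$, the functions $\varphi_\bz$ with $\bz\in\mu_{m_1}\times\dots\times\mu_{m_L}$ are the generalized Rademacher-Walsh functions, that is, the characters of $\prod_l\mathbb Z_{m_l}$ restricted to $\cB$. Let $D(m_1,\dots,m_L)$ be the least size of a set $S\subseteq\prod_l\mu_{m_l}$ for which Eq.~\ref{eq:exp} holds with some complex coefficients. We write $D_m(L)$ when all the orders equal $m$. Expansions on disjoint sets of coordinates can be multiplied, so $D_m(L+L')\le D_m(L)D_m(L')$. By Fekete's lemma the limit
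\[
\rho_m=\lim_{L\to\infty}D_m(L)^{1/L}
\]
exists.

The strongest earlier bounds known to us are those of Ghasemi and Kopparty \cite{GK}, who call $D$ the Fourier sparsity of a delta function and were led to it by private information retrieval. The expansion in \cite{MA} is the only one for $m=2$, so $D_2(L)=2^L$. For general $m$, Theorem 2.2 of \cite{GK} gives
\begin{equation}\label{eq:lower}
D_m(L)\ge\max\Big\{L+1,\ \Big(\frac m{m-1}\Big)^L\Big\},
\end{equation}
together with $D_m(L)=L+1$ for $L<m$, and $D_m(L)\le m^{L/(m-1)}$ when $m-1$ divides $L$. Thus
\begin{equation}\label{eq:gap}
\frac m{m-1}\le\rho_m\le m^{1/(m-1)}.
\end{equation}
The logarithms of the two sides differ by a factor of about $\ln m$, and this gap is posed as an open question in \cite[Section 1.3]{GK}. The same section conjectures that $D(m_1,\dots,m_L)=2^L$ when the $m_l$ are distinct primes; the case $L=2$ is proved in \cite[Appendix C]{GK}. Over finite fields the situation is different. Gupte and Ragavan \cite{GR} obtain $L+1$ terms for suitable fields and distinct primes, unconditionally for $L\le14$ and under a number-theoretic conjecture for all $L$.

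The next section states our results and proves the lemmas behind them. Section 3 removes the factor $\ln m$ from Eq.~\ref{eq:gap}, and Section 4 proves the conjecture in a stronger form. The last section says what remains open.

\section{Main Idea}

Put $u_0=1$ and $u_j=2^{u_{j-1}}$ for $j\ge1$. The iterated logarithm $\log^*k$ is the least $J\ge0$ with $u_J\ge k$.

\begin{theorem}\label{thm:main}
Let $m\ge2$, $L\ge1$ and $d=\lfloor L/m\rfloor$.
\begin{enumerate}
\item[(a)] $D_m(L)\le m^{1+\log^*(d+1)}\,e^{6d}$, and also $D_m(L)\le m^2\,(11(d+1))^d$.
\item[(b)] $\rho_m\le16^{1/m}$ for even $m$, and $\rho_m\le16^{1/(m-1)}$ for odd $m$. Consequently
\[
\frac1m\le\ln\rho_m\le\frac{4\ln2}{m-1}.
\]
\item[(c)] $\rho_m<m^{1/(m-1)}$ for every $m\ge3$.
\end{enumerate}
\end{theorem}

For example, when $L=k(m-1)$ with $k$ fixed, the construction in \cite{GK} has $m^k$ terms and part (a) gives $O_k(m^2)$. When $L=m(m-1)$, it has $m^m$ terms and part (a) gives $e^{O(m)}$, which is optimal up to the constant in the exponent. In general we have the following.

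\begin{corollary}
Put $\Lambda=L/m+\ln(L+1)$. There is an absolute constant $C$ such that, for all $m\ge2$ and $L\ge1$,
\[
\tfrac12\Lambda\le\ln D_m(L)\le C\Lambda\log^*m .
\]
The factor $\log^*m$ can be omitted if $d\ge\ln m\cdot\log^*m$ or if $d\ln(d+1)\le\ln m$.
\end{corollary}

The second theorem identifies all the cases in which the length $2^L$ of the Rademacher-Walsh expansion cannot be reduced.

\begin{theorem}\label{thm:rigid}
Let $m_1,\dots,m_L\ge2$. Then $D(m_1,\dots,m_L)\le2^L$, with equality if and only if $\gcd(m_i,m_j)\le2$ for all $i\ne j$.
\end{theorem}

We first restate the problem as one of interpolation. A polynomial is \emph{multilinear} if it has degree at most one in each variable.

\begin{lemma}\label{lem:dual}
For a finite set $S\subseteq\mathbb C^L$, coefficients satisfying Eq.~\ref{eq:exp} exist if and only if every multilinear polynomial $P(Z_1,\dots,Z_L)$ that vanishes on $S$ has $P(\bo)=0$.
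\end{lemma}

\begin{proof}
Eq.~\ref{eq:exp} says that $\sum_{\bz\in S}c_\bz P(\bz)=P(\bo)$ for every multilinear monomial $P$, and hence for every multilinear $P$. So coefficients exist exactly when evaluation at $\bo$ is in the span of the evaluations at the points of $S$. A linear functional is in the span of finitely many others exactly when it vanishes on their common kernel.
\end{proof}

In these terms, the construction of \cite{GK} restricts $P$ to the diagonal line. If $L<m$, the polynomial $P(t,\dots,t)$ is determined by its values on $\mu_m$. For larger $L$ it is determined by its derivatives of order at most $d=\lfloor L/m\rfloor$ on $\mu_m$. The use of derivatives along a line to make up for a shortage of points is familiar from Woodruff and Yekhanin \cite{WY}. Here, however, only values of $P$ are available, and reading every partial derivative of order at most $d$ would take at least $\binom Ld\ge m^d$ of them, which gains nothing in the order of the exponent.

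Our main step is to obtain the required derivatives from \emph{smaller instances of the same problem}. We group the coordinates into $O(d)$ blocks and apply inclusion-exclusion to the blocks. Only $2^{O(d)}$ instances are then needed at each root.

Fix a set $A\subseteq\mu_m$ with $q=|A|\ge2$. Call $S\subseteq A^n$ \emph{determining} if, for every multilinear $P(Z_1,\dots,Z_n)$ that vanishes on $S$, the polynomial $P(t,\dots,t)$ is identically zero. Let $E(n)$ be the least size of a determining set, so that $E(0)=1$. We have
\begin{equation}\label{eq:basic}
E(n)\le q\quad(n<q),\qquad E(n+1)\le2E(n)\quad(n\ge0).
\end{equation}
For the first bound, take the points $(\alpha,\dots,\alpha)$ with $\alpha\in A$. For the second, take $S\times\{\alpha,\beta\}$ with $S$ determining and $\alpha\ne\beta$ in $A$. If $P_0+Z_{n+1}P_1$ vanishes on this set, then both $P_0$ and $P_1$ vanish on $S$.

\begin{lemma}\label{lem:blocks}
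Let $d\ge0$ be an integer and $n<q(d+1)$. Partition $[n]$ into blocks $B_1,\dots,B_g$, some of which may be empty. For $I\subseteq[g]$ put $B_I=\bigcup_{i\in I}B_i$. Then
\[
E(n)\le q\sum_{I\subseteq[g],\ |I|\le d}E(|B_I|).
\]
\end{lemma}

\begin{proof}
For each $I$ with $|I|\le d$ choose a smallest determining set $S_I\subseteq A^{B_I}$. For each $\alpha\in A$, extend the points of $S_I$ to $A^n$ by placing $\alpha$ in every coordinate outside $B_I$. Let $S$ be the set of all points so obtained. Its size is at most the stated bound, and we show that it is determining.

Let $P$ be multilinear and vanish on $S$. Fix $\alpha\in A$ and expand $P$ about $(\alpha,\dots,\alpha)$:
\[
P=\sum_{U\subseteq[n]}a_U\prod_{l\in U}(Z_l-\alpha).
\]
For $J\subseteq[g]$, let $Q_J(t)$ be the sum of $a_U(t-\alpha)^{|U|}$ over the sets $U$ with $\{i:U\cap B_i\ne\emptyset\}=J$. Each such $U$ has $|U|\ge|J|$, so $(t-\alpha)^{|J|}$ divides $Q_J$.

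Substituting $t$ for the variables in $B_I$ and $\alpha$ for the others turns $P$ into $\sum_{J\subseteq I}Q_J(t)$. When $|I|\le d$ this polynomial is zero, because $S_I$ is determining. Induction on $|I|$ now gives $Q_I=0$ for all $|I|\le d$. Therefore
\[
P(t,\dots,t)=\sum_{|J|>d}Q_J(t)
\]
is divisible by $(t-\alpha)^{d+1}$.

This holds for each of the $q$ elements $\alpha\in A$. Since $P(t,\dots,t)$ has degree at most $n<q(d+1)$, it is zero.
\end{proof}

For integers $d\ge0$ define
\[
T(d)=\max\{E(n):0\le n<q(d+1)\}.
\]
Eq.~\ref{eq:basic} and Lemma~\ref{lem:dual} give
\begin{equation}\label{eq:DT}
T(0)\le q,\qquad D_m(L)\le E(L)\le T(\lfloor L/q\rfloor).
\end{equation}

\begin{lemma}\label{lem:rec}
For all integers $d\ge0$ and $u\ge1$,
\begin{equation}\label{eq:recu}
T(d)\le q\,(4eu)^d\,T(\lfloor d/u\rfloor).
\end{equation}
If $q$ is even, then also
\begin{equation}\label{eq:rec2}
T(d)\le q\,4^{d+1}\,T(\lfloor d/2\rfloor).
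\end{equation}
\end{lemma}

\begin{proof}
Both bounds are trivial for $d=0$. Let $d\ge1$ and $n<q(d+1)$.

For Eq.~\ref{eq:recu}, partition $[n]$ into $g=u(d+1)$ blocks of size at most $\lceil q/u\rceil$. The number of sets $I\subseteq[g]$ with $|I|\le d$ is at most $(eg/d)^d\le(2eu)^d$. Each of them has $|B_I|\le d\lceil q/u\rceil<d+dq/u$. So $n'=\max\{|B_I|-d,0\}$ satisfies
\[
n'<dq/u<q(\lfloor d/u\rfloor+1).
\]
By Eq.~\ref{eq:basic}, $E(|B_I|)\le2^dE(n')\le2^dT(\lfloor d/u\rfloor)$. Now apply Lemma~\ref{lem:blocks}.

For Eq.~\ref{eq:rec2}, use $g=2(d+1)$ blocks of size at most $q/2$. There are $4^{d+1}$ subsets $I$ of $[g]$, and those with $|I|\le d$ have $|B_I|\le dq/2<q(\lfloor d/2\rfloor+1)$. Apply Lemma~\ref{lem:blocks} again.
\end{proof}

Lemma~\ref{lem:rec} will give parts (a) and (b). The bound in (b) is weaker than Eq.~\ref{eq:gap} for small $m$, so part (c) needs one more ingredient. This is a combination of all $m$ diagonal values that can be computed from only $m-1$ values of $P$.

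\begin{lemma}\label{lem:w}
Let $m\ge3$, $n=m-1$ and $\omega=e^{2\pi i/m}$. For $l\in[n]$, let $\mathbf v_l\in\mu_m^n$ have $\omega$ in coordinate $l$ and $1$ elsewhere. There are numbers $w_\alpha$ $(\alpha\in\mu_m)$, all nonzero, such that every multilinear $P(Z_1,\dots,Z_n)$ satisfies
\[
\sum_{l=1}^{n}P(\mathbf v_l)=\sum_{\alpha\in\mu_m}w_\alpha P(\alpha,\dots,\alpha),
\qquad
P(\bo)=\frac1m\sum_{\alpha\in\mu_m}P(\alpha,\dots,\alpha).
\]
\end{lemma}

\begin{proof}
The polynomial $f(t)=P(t,\dots,t)$ has degree less than $m$. Lagrange interpolation gives
\[
f=\sum_{\alpha\in\mu_m}f(\alpha)\,\ell_\alpha,\qquad
\ell_\alpha(t)=\frac1m\sum_{k=0}^{m-1}(t/\alpha)^k=\frac{\alpha(t^m-1)}{m(t-\alpha)}.
\]
Setting $t=0$ proves the second identity. By multilinearity, $P(\mathbf v_l)=P(\mathbf 1)+(\omega-1)\,\partial_lP(\mathbf 1)$, where $\mathbf 1=(1,\dots,1)$. Hence $\sum_lP(\mathbf v_l)=nf(1)+(\omega-1)f'(1)$. The first identity therefore holds with $w_\alpha=n\ell_\alpha(1)+(\omega-1)\ell_\alpha'(1)$, that is,
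\[
w_1=\frac{n(1+\omega)}2,\qquad w_\alpha=\frac{(\omega-1)\alpha}{1-\alpha}\quad(\alpha\ne1).
\]
These are nonzero because $\omega\ne\pm1$.
\end{proof}

\section{Proof of Theorem \ref{thm:main}}

\paragraph{Part (a).}
Take $A=\mu_m$, so that $q=m$. Eq.~\ref{eq:recu} with $u=d+1$, together with Eq.~\ref{eq:DT}, gives $D_m(L)\le m^2(4e(d+1))^d$. This proves the second bound, as $4e<11$.

For the first bound, let $J=\log^*(d+1)$, $d_0=d$ and $d_j=\lfloor d_{j-1}/u_j\rfloor$. Then $d_j\le d/(u_0u_1\cdots u_j)$, and $d_J=0$ because $u_J>d$. Applying Eq.~\ref{eq:recu} with $u=u_1,\dots,u_J$ in turn yields
\[
\ln T(d)\le(J+1)\ln m+d\sum_{j\ge1}\frac{\ln(4eu_j)}{u_0u_1\cdots u_{j-1}}.
\]
Put
\[
\sigma=\sum_{j\ge0}\frac1{u_0u_1\cdots u_j}=1+\frac12+\frac18+\frac1{128}+\cdots\le\frac{13}8+\frac1{64}<\frac53 .
\]
Since $\ln u_j=u_{j-1}\ln2$, the series multiplying $d$ equals
\[
\sigma\ln(4e)+(1+\sigma)\ln2=\sigma\ln(8e)+\ln2<6.
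\]
Thus $D_m(L)\le T(d)\le m^{J+1}e^{6d}$.

\paragraph{Part (b).}
Take any $A\subseteq\mu_m$ with $q=2\lfloor m/2\rfloor$ elements. Let $L\ge q$ and $k=\lfloor L/q\rfloor$. Repeated halving, rounded down, takes $k$ to $0$ in at most $1+\log_2k$ steps, and the values passed through sum to at most $2k$. Eqs.~\ref{eq:DT} and \ref{eq:rec2} therefore give
\[
D_m(L)\le q\,(4q)^{1+\log_2k}\,16^{k}.
\]
For fixed $m$, the factor in front of $16^k$ is polynomial in $L$. Taking $L$-th roots gives $\rho_m\le16^{1/q}$. The lower bound $\ln\rho_m\ge\ln\frac m{m-1}\ge\frac1m$ comes from Eq.~\ref{eq:lower}.

\paragraph{Part (c).}
We use Lemma~\ref{lem:w} to shorten a high power of the expansion in \cite{GK}. The idea of exploiting slack in an identity to improve its powers is in the spirit of Coppersmith and Winograd \cite{CW}.

Let $H(\varepsilon)=-\varepsilon\ln\varepsilon-(1-\varepsilon)\ln(1-\varepsilon)$. Fix $0<\varepsilon<1/2$ with $H(\varepsilon)<\ln\frac m{m-1}$, and put $\kappa=(1-\varepsilon)/m$. Let $n=m-1$ and $L=ng$, and view a point of $\mu_m^L$ as $g$ blocks of length $n$. Define two sets of points.
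\begin{itemize}
\item In $S_1$, every block is constant, and some $\alpha\in\mu_m$ is the value of fewer than $\kappa g$ blocks.
\item In $S_2$, at most $\varepsilon g$ blocks are constant with a value different from $1$, and each remaining block is one of $\mathbf v_1,\dots,\mathbf v_n$.
\end{itemize}
We show that $S_1\cup S_2$ meets the condition of Lemma~\ref{lem:dual}. Let $P$ be multilinear in $L$ variables and vanish on $S_1\cup S_2$.

On the space of multilinear polynomials in one block, let $\lambda_\alpha$ be evaluation at $(\alpha,\dots,\alpha)$, and let $\nu$ be the sum of the evaluations at $\mathbf v_1,\dots,\mathbf v_n$. Lemma~\ref{lem:w} says that $\nu=\sum_\alpha w_\alpha\lambda_\alpha$, and that $\frac1m\sum_\alpha\lambda_\alpha$ is evaluation at $\bo$. Regard $P$ as an element of the $g$-th tensor power of this space, and define
\[
Q(\mathbf s)=\Big(\sum_{\alpha\in\mu_m}s_\alpha\lambda_\alpha\Big)^{\otimes g}(P).
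\]
Then $P(\bo)=Q(1/m,\dots,1/m)$, so it suffices to prove $Q=0$. Suppose otherwise. Then $Q$ is homogeneous of degree $g$ in the $m$ variables $s_\alpha$.

The coefficient of $\prod_\alpha s_\alpha^{k_\alpha}$ in $Q$ is the sum of $P$ over the points that have exactly $k_\alpha$ constant blocks of value $\alpha$, for each $\alpha$. As $P$ vanishes on $S_1$, this coefficient is zero unless every $k_\alpha\ge\kappa g$. Hence
\begin{equation}\label{eq:QR}
Q=\Big(\prod_\alpha s_\alpha\Big)^{\lceil\kappa g\rceil}R,\qquad R\ne0,\qquad\deg R\le g-m\kappa g=\varepsilon g .
\end{equation}

Next make the linear change of variables $s_1=w_1r_1$ and $s_\alpha=w_\alpha r_1+r_\alpha$ for $\alpha\ne1$. It is invertible because $w_1\ne0$, and it gives
\[
Q=\Big(r_1\nu+\sum_{\alpha\ne1}r_\alpha\lambda_\alpha\Big)^{\otimes g}(P).
\]
Consider a monomial of total degree at most $\varepsilon g$ in the variables $r_\alpha$ with $\alpha\ne1$. Its coefficient is a sum of values of $P$ on $S_2$, and so is zero. Thus $Q$ vanishes to order greater than $\varepsilon g$ at the point $r_1=1$, $r_\alpha=0$ $(\alpha\ne1)$, which is the point $\mathbf s=(w_\alpha)_\alpha$. Every $w_\alpha$ is nonzero, so $R$ also vanishes there to order greater than $\varepsilon g$. This contradicts Eq.~\ref{eq:QR}, since a nonzero polynomial cannot vanish to an order exceeding its degree. Hence $D_m(ng)\le|S_1|+|S_2|$.

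It remains to count. If $X$ is binomial with parameters $g$ and $1/m$, Chernoff's bound gives $\Pr[X<(1-\varepsilon)g/m]\le e^{-\varepsilon^2g/(2m)}$. A union bound over $\alpha$ then gives
\[
|S_1|\le m^{g+1}e^{-\varepsilon^2g/(2m)}.
\]
In $S_2$, a block of either kind has $m-1$ possible values, so
\[
|S_2|\le(m-1)^g\sum_{j\le\varepsilon g}\binom gj\le(m-1)^ge^{H(\varepsilon)g}.
\]
Letting $g\to\infty$, we obtain
\[
\rho_m^{\,m-1}\le\max\big\{me^{-\varepsilon^2/(2m)},\ (m-1)e^{H(\varepsilon)}\big\}<m.
\]
For instance, $m=3$ and $\varepsilon=0.13$ give $\rho_3<1.73<\sqrt3$. Theorem~\ref{thm:main} is proved.\qed

\paragraph{Proof of the Corollary.}
The lower bound follows from Eq.~\ref{eq:lower}. If $L<m$, then $\ln D_m(L)=\ln(L+1)\le\Lambda$. So let $L\ge m$, in which case $d+\ln m\le\Lambda$.

If $d<m^2$, then $\log^*(d+1)\le\log^*m+2$. If $d\ge m^2$, then
\[
(1+\log^*(d+1))\ln m\le(1+\log^*(d+1))\ln d=O(d).
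\]
In both cases the first bound of part (a) gives
\[
\ln D_m(L)=O(d+\ln m\cdot\log^*m).
\]
This is always $O(\Lambda\log^*m)$, and it is $O(\Lambda)$ when $d\ge\ln m\cdot\log^*m$. When $d\ln(d+1)\le\ln m$, the second bound of part (a) gives $\ln D_m(L)\le3\ln m+d\ln11\le3\Lambda$.\qed

\section{Proof of Theorem \ref{thm:rigid}}

Eq.~\ref{eq:exp} depends only on $\bx\oplus\by$, so we may take $\by=\bo$. Let $\omega_l$ be a primitive $m_l$-th root of unity. The product
\[
\prod_{l=1}^L\frac{\omega_l^{x_l}-\omega_l}{1-\omega_l}
\]
is $1$ at $\bo$ and $0$ elsewhere on $\cB$, and it expands into $2^L$ terms. Hence $D(m_1,\dots,m_L)\le2^L$.

Suppose that $h=\gcd(m_i,m_j)\ge3$ for some $i\ne j$, and let $\omega$ be a primitive $h$-th root of unity. As in \cite[Lemma 3.11]{GK}, the factors with indices $i$ and $j$ can be replaced by
\[
\frac{(\omega^{x_i+x_j}-\omega)(\omega^{x_i+x_j}-\omega^2)}{(1-\omega)(1-\omega^2)},
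\]
which has three terms. Then $D(m_1,\dots,m_L)\le3\cdot2^{L-2}<2^L$.

Now suppose that $\gcd(m_i,m_j)\le2$ for all $i\ne j$, and let $S$ support an expansion. We show that the functions $\varphi_\bz$, $\bz\in S$, span all functions on $\cB$. Ghasemi and Kopparty bound the sparsity of delta functions on $\{-1,0,1\}^L$ by showing that their translates are linearly independent \cite[Claim 3.14]{GK}. On $\cB$ translation alone is not enough, and we combine it with Galois conjugation.

Let $M$ be the least common multiple of the $m_l$, and let $F=\mathbb Q(\mu_M)$. Eq.~\ref{eq:exp} is a system of linear equations for the $c_\bz$ with coefficients in $F$. It is solvable over $\mathbb C$, hence over $F$, so we may assume that every $c_\bz$ lies in $F$.

Fix $\mathbf a\in\cB$ and consider the congruences
\[
k\equiv(-1)^{a_l}\pmod{m_l}\qquad(l=1,\dots,L).
\]
Any two of them agree modulo $\gcd(m_i,m_j)$, since this number divides $2$. By the Chinese remainder theorem for general moduli they have a common solution $k$, which is necessarily coprime to $M$. Let $\tau$ be the automorphism of $F$ with $\tau(\zeta)=\zeta^k$ for all $\zeta\in\mu_M$. For $\bz\in S$ it fixes $z_l$ when $a_l=0$ and inverts $z_l$ when $a_l=1$. Since $(-1)^{a_l}(x_l\oplus a_l)=x_l-a_l$, we get
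\[
\tau\big(\varphi_\bz(\bx\oplus\mathbf a)\big)=\prod_{l=1}^Lz_l^{x_l-a_l}=\frac{\varphi_\bz(\bx)}{\varphi_\bz(\mathbf a)}\qquad(\bx\in\cB).
\]
Applying $\tau$ to Eq.~\ref{eq:exp} with $\by=\mathbf a$ therefore yields
\[
\sum_{\bz\in S}\frac{\tau(c_\bz)}{\varphi_\bz(\mathbf a)}\,\varphi_\bz(\bx)=
\begin{cases}1&\bx=\mathbf a\\ 0&\bx\ne\mathbf a.\end{cases}
\]
So the span of the $\varphi_\bz$, $\bz\in S$, contains the indicator function of every point of $\cB$. It has dimension $2^L$, and hence $|S|\ge2^L$.\qed

\section{Conclusion}

On binary space the Dirac kernel needs $2^L$ Rademacher-Walsh functions. With roots of unity of order $m$ and $L$ large, it needs $e^{\Theta(L/m)}$ terms, with absolute implied constants. With mixed orders, a saving is possible exactly when two orders share a divisor of at least $3$. These results concern the length of exact expansions; the value of the kernel at one pair of points is of course found fastest by comparing them.

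The proofs of Theorem~\ref{thm:main}(a) and (b) use only that $\mu_m$ has $m$ distinct elements. They therefore hold over every field containing a primitive $m$-th root of unity, which is the generality of \cite{GK}. Theorem~\ref{thm:rigid} does not extend to finite fields, by \cite{GR}.

We have not determined the exact value of $\rho_m$ for any $m\ge3$. For even $m$, the quantity $m\ln\rho_m$ now lies between $1$ and $4\ln2$. We also do not know whether the factor $\log^*m$ in the Corollary is needed in the remaining range, where $L/m$ is close to $\ln m$.

\end{document}
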